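# Compiling proposal programs into finite mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposal program makes internal random choices, adds noise to the result, and is trained on a bound that averages $K$ executions. This paper asks which distribution the internal choices have when that bound is maximized, if they may select the location and scale of the noise freely. For a scalar output with Cauchy or other Student noise and any $K\ge2$, the optimum is unique and has finitely many atoms. This holds with unlimited training data and unconstrained parameters, even when the target is a continuous mixture that the program can represent exactly. For vector outputs the optimum lies on a compact set of codimension at least two, and this is sharp. With Gaussian noise, a bounded scalar target still gives finitely many atoms, but a target with infinite fourth moment gives none. For Cauchy noise and smooth compactly supported targets, the best training error has order exactly $K^{-1/2}$.

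## 1 Introduction

Cusumano-Towner and Mansinghka [1] represent Monte Carlo proposals by probabilistic programs with internal random choices. The marginal proposal density is intractable, so they estimate it from $K$ executions and train the program on the expected logarithm $J^K$ of the estimate. In one of their programs, a neural network maps a Gaussian latent variable to the location and scale of Cauchy noise. The latent variable lets the proposal be a continuous mixture. We ask whether training would keep it one.

The two extreme cases do not suggest an answer. For $K=1$ the objective is linear in the internal distribution, so a deterministic program is optimal. For $K=\infty$ it is the log likelihood, so any continuous mixture that reproduces the target is optimal.

We give three results for the values in between. First, $J^K$ is concave in the internal distribution, and its maximizers have compact support however heavy the tails of the target are. Second, and mainly, we show that a compiled scalar program with Student noise is a finite mixture, and we give conditions under which Gaussian noise does and does not behave in the same way. The proof uses a differential equation that the noise density satisfies in its own parameters. Third, we determine the order of the best training error for Cauchy noise on smooth compactly supported targets, and deduce that the number of atoms grows at least like $\sqrt K$.

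## 2 Notation

Fix a problem instance with target density $\pi$ on a Euclidean space, and let $Z\sim\pi$. A noise density on $\mathbb R^d$ with parameter $\lambda=(\mu,s)\in\mathbb R^d\times(0,\infty)$ is
$$k_\lambda(z)=s^{-d}\kappa\big((z-\mu)/s\big).$$
The noise is *Student* if $\kappa(x)\propto(1+|x|^2)^{-(\nu+d)/2}$ for some $\nu>0$, and *Gaussian* if $\kappa(x)\propto e^{-|x|^2/2}$. Cauchy noise is the case $\nu=d=1$.

We also allow the output to consist of several *blocks*, each with its own location and scale and with independent noise of the same type. Then $k_\lambda$ is the product over blocks. The parameter space $\Lambda\subset\mathbb R^n$ is a product of open half-spaces. For a scalar output, $n=2$.

The program draws $\lambda\sim g$ using internal choices and then outputs $z\sim k_\lambda$. We call $g$ the *internal distribution*. The proposal density is $p_g=\int k_\lambda\,g(d\lambda)$. The ASSESS procedure and training objective of [1] are
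$$\bar k(z)=\frac1K\sum_{i=1}^K k_{\lambda_i}(z),\qquad J^K(g)=\mathbb E\log\bar k(Z),$$
where $\lambda_1,\dots,\lambda_K$ are drawn from $g$ independently of each other and of $Z$.

Throughout, $K\ge2$, and we assume that $\mathbb E|\log\pi(Z)|<\infty$ and $\mathbb E|\log k_\lambda(Z)|<\infty$ for all $\lambda$. The second condition asks for a logarithmic moment with Student noise and a second moment with Gaussian noise.

## 3 Optimizing the distribution of internal choices

We maximize $J^K$ over all probability measures $g$ on $\Lambda$. Write $J_*$ for the maximum. Given a maximizer $g_*$, draw $\lambda_2,\dots,\lambda_K$ independently from it and define
$$S=\sum_{i=2}^K k_{\lambda_i}(Z),\qquad \Psi(\lambda)=\mathbb E\log\frac{k_\lambda(Z)+S}{K},\qquad M=\{\lambda\in\Lambda:\Psi(\lambda)=J_*\}.$$
Thus $\Psi(\lambda)$ is the objective when one execution is forced to use $\lambda$.

**Theorem 1.**

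(a) $J^K$ is concave in $g$ and attains its maximum.

(b) $\Psi$ is continuous and $\Psi\le J_*$. The set $M$ is compact and contains the support of $g_*$.

(c) Every $g$ satisfies $J_*-J^K(g)\ge K\int(J_*-\Psi)\,dg$. In particular, for each neighborhood $U$ of $M$ there is $c>0$ with $J_*-J^K(g)\ge c\,g(\Lambda\setminus U)$.

(d) If there is one block, the maximizer is unique.

Appendix A.2 contains the proof. Compactness holds because a very distant, very narrow or very wide component adds almost nothing to the other $K-1$ executions, whereas any fixed component adds a positive amount. Part (c) extends statements about $M$ to programs that are only nearly optimal.

## 4 Structure of the compiled program

**Theorem 2.** Suppose that the noise is Student, or that it is Gaussian and $\pi$ has bounded support. If the output is scalar, then $M$ is finite, so the unique optimal program is a finite mixture. In general, $M$ has Hausdorff dimension at most $n-2$.

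Appendix A.3 contains the proof. In outline, the Cauchy density is harmonic in $(\mu,s)$, so concavity of the logarithm makes $\Psi$ strictly superharmonic. The function $\Psi$ is also analytic. Together these force the compact set $M$ to consist of isolated points and closed curves. A strictly superharmonic function cannot equal its maximum along a closed curve, because it would be larger inside. The other noise densities satisfy similar equations.

For one block of dimension $d$, the bound is $d-1$. Hence the locations used by the compiled program always form a Lebesgue null set. The bound cannot be lowered.

**Proposition 1.** For one block of Student noise in dimension $d\ge2$, there is a target for which the support of $g_*$ contains a $(d-1)$-dimensional sphere for all large $K$.

For Gaussian noise, some restriction on the tails of the target is necessary.

**Theorem 3.** If the noise is Gaussian and $\mathbb E|Z|^4=\infty$, then no maximizer of $J^K$ has an atom.

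These are proved in Appendices A.4 and A.5. For example, take a scalar Student target with three degrees of freedom. For every $K\ge2$, its optimal internal distribution is finitely supported under Cauchy noise and atomless under Gaussian noise.

## 5 Application: Neural and heuristic proposal programs

**Continuous networks miss the optimum.** Suppose that $\lambda$ is a continuous function of a Gaussian latent variable. Its distribution then has connected support. In the scalar setting of Theorem 2, such a program can be optimal only if it is constant. When $g_*$ has two or more atoms, no such program is optimal, and a nearly optimal one must map most latent values close to the finite set $M$. A categorical choice attains the optimum and allows $p_{g_*}$ to be evaluated exactly.

**Compilation does not learn the tails.** Since $g_*$ has compact support, $p_{g_*}$ is within constant factors of a single component for Student noise. For Gaussian noise, $p_{g_*}(z)\le Ce^{-c|z|^2}$. A Laplace target is exactly a scale mixture of Gaussians, so a perfect proposal is available. Yet for every finite $K$ the compiled proposal has $\int\pi^2/p_{g_*}=\infty$. Its importance weights have infinite variance even if computed exactly. This limits the mass-covering behavior that motivates the objective in [1].

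**The regression programs.** The program `neural_proposal` of [1] has two Cauchy blocks, the slope and the intercept. Its remaining output probabilities do not depend on the internal choices, so they add a constant to $J^K$. With an unrestricted internal distribution, Theorem 2 confines the four noise parameters to a compact set of dimension at most two. In the RANSAC program, $g$ is linear in the distribution of the iteration count. With the other parameters fixed, Theorem 1(a) shows that this distribution has no suboptimal local maxima on the simplex.

## 6 Example: Cauchy noise and a smooth target on an interval

Finite support does not mean that the program collapses to a few components. Let $m_K$ be the number of atoms of $g_*$. Define the best training error by
$$G_K=\mathbb E\log\pi(Z)-J_*=\min_g\ \mathbb E\,D_{\rm KL}(\pi\,\|\,\bar k).$$
By convexity, $D_{\rm KL}(\pi\|p_{g_*})\le G_K$.

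**Theorem 4.** Let the noise be Cauchy, and let $\pi$ be twice continuously differentiable on $\mathbb R$ and zero outside $[-1,1]$. There are constants $c,C>0$, depending only on $\pi$, such that for all $K\ge2$,
$$cK^{-1/2}\le G_K\le CK^{-1/2}\qquad\text{and}\qquad c\sqrt K\le m_K<\infty .$$

Appendix A.6 contains the proof. Noise of scale $s$ leaks mass of order $s$ outside the interval, and estimating the density from $K$ executions costs order $1/(Ks)$. The lower bound shows that no choice of locations and scales avoids this trade-off.

## 7 Related work

The objective $J^K$ is a Monte Carlo objective in the sense of [2, 3]. Later theory expresses the gaps of such bounds as divergences [4] and studies their maximizers in parametric models as the sample sizes grow [5]. For a reverse-KL objective, Yin and Zhou [6] observe that a bound using one internal sample drives the internal distribution to a point mass, and they add samples to prevent this. It is also known that scoring a finite random ensemble can reward the wrong distribution [7, 8]. We know of no earlier description of the unrestricted maximizer of $J^K$ for finite $K\ge2$.

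Discrete optima are familiar in nonparametric maximum likelihood. Lindsay [9] bounds the number of atoms by the number of observations. Polyanskiy and Wu [10] obtain a logarithmic bound for scalar Gaussian location mixtures with subgaussian data. Those results use the exact likelihood, and the discreteness comes from having finite data. Here the data are unlimited, and the discreteness comes from estimating the density.

Combining a first-order condition with analyticity is Smith's method for channel capacity [11], which is also used in rate-distortion theory [12]. By itself it gives discreteness for one parameter, and only a thin support for several [13]. The minimum principle removes one further dimension, which is what makes the location–scale problem finite. The local alternative between isolated points and analytic arcs resembles that for planar free boundaries [14].

The integral formula for the logarithm used below is classical; see [15] for applications. The equation for Student densities is that of the Caffarelli–Silvestre kernel [16]. Theorem 3 follows the principle, known for interaction energies, that strong repulsion excludes atoms [17].

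## 8 Discussion

For Student noise and a scalar output, training with finitely many executions reduces an arbitrary internal distribution to a finite one. The results describe optimal and nearly optimal programs over an unrestricted class. They do not describe the path of stochastic gradient ascent.

Three questions remain open. We have no explicit upper bound on $m_K$. Gaussian noise with an unbounded target of finite fourth moment lies between Theorems 2 and 3. For several blocks, we do not know whether the dimension bound is sharp.

## A Proofs

### A.1 Two limiting facts

Let $\bar\Lambda=\Lambda\cup\{\infty\}$ be the one-point compactification, and set $k_\infty=0$.

**(L1)** If $\lambda^{(j)}\to\lambda$ in $\bar\Lambda$, then $k_{\lambda^{(j)}}\to k_\lambda$ Lebesgue-almost everywhere along a subsequence.

For one block,
$$k_\lambda(z)=|z-\mu|^{-d}\,|x|^d\kappa(x),\qquad x=(z-\mu)/s,$$
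where $|x|^d\kappa(x)$ is bounded and vanishes at infinity. Also $k_\lambda\le s^{-d}\kappa(0)$. Hence the density tends to zero almost everywhere if $s\to\infty$, if $|\mu|\to\infty$, or if $\mu$ converges and $s\to0$. Along a subsequence, each block's parameter either converges in its half-space or falls into one of these cases. This proves (L1).

**(L2)** Let $q$ be a possibly random subprobability density, independent of $Z$. Then $\mathbb E[q(Z)/\pi(Z)]\le1$, so $\mathbb E\log q(Z)\le\mathbb E\log\pi(Z)$. Moreover,
$$\log^+q(Z)\le\log^+\pi(Z)+\log^+\frac{q(Z)}{\pi(Z)},$$
and the last term exceeds $t>0$ with probability at most $e^{-t}$. The variables $\log^+q(Z)$ are therefore uniformly integrable. By Fatou's lemma, almost sure convergence $q_j(Z)\to q(Z)$ implies $\limsup_j\mathbb E\log q_j(Z)\le\mathbb E\log q(Z)$.

### A.2 Existence, compactness and uniqueness of the optimum

**Existence.** By (L1) and (L2),
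$$F(\lambda_1,\dots,\lambda_K)=\int\pi\log\Big(\frac1K\sum_i k_{\lambda_i}\Big)$$
is upper semicontinuous and bounded above on $\bar\Lambda^K$. Thus $J^K(g)=\int F\,dg^{\otimes K}$ is upper semicontinuous on the compact space of probability measures on $\bar\Lambda$, and attains its maximum. The maximum is finite because $J^K(\delta_\lambda)$ is finite. Since $F(\infty,\dots,\infty)=-\infty$, a maximizer gives no mass to $\infty$.

**Concavity.** Put $\varphi_g(z,t)=\int e^{-tk_\lambda(z)/K}g(d\lambda)$. We use $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, whose integrand has the sign of $\log x$. By (L2) the positive part is integrable, so Fubini's theorem applies with values in $[-\infty,\infty)$. For independent $\lambda_i\sim g_i$ it gives
$$\mathbb E\log\bar k(Z)=\mathbb E\int_0^\infty\Big(e^{-t}-\prod_{i=1}^K\varphi_{g_i}(Z,t)\Big)\frac{dt}t. \tag{1}$$
Take all $g_i=g$. Since $\varphi_g$ is linear in $g$ and $x^K$ is convex, $J^K$ is concave. This proves (a).

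**First-order condition.** The function $\varepsilon\mapsto J^K((1-\varepsilon)g_*+\varepsilon\delta_\lambda)$ is a polynomial. Its coefficients are finite, because each term involving $\lambda$ is at least $\mathbb E\log(k_\lambda(Z)/K)$. Its derivative at zero is $K(\Psi(\lambda)-J_*)$, so $\Psi\le J_*$. Since $\int\Psi\,dg_*=J_*$, equality holds $g_*$-almost everywhere.

We have
$$|\log(k_\lambda+S)-\log(k_{\lambda'}+S)|\le|\log k_\lambda-\log k_{\lambda'}|.$$
For parameters in a compact set, the right side is at most a constant multiple of $1+|\log k_{\lambda_0}|$, for any fixed $\lambda_0$. Dominated convergence shows that $\Psi$ is continuous. Hence $M$ is closed and contains the support of $g_*$.

**Compactness.** By (L1) and (L2), and because $k_{\lambda_0}>0$,
$$\limsup_{\lambda\to\infty}\Psi(\lambda)\le\mathbb E\log(S/K)<\Psi(\lambda_0)\le J_*. \tag{2}$$
This proves (b).

**Near-optimal programs.** The arithmetic–geometric mean inequality gives
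$$\varphi_g^K+(K-1)\varphi_{g_*}^K\ge K\varphi_g\varphi_{g_*}^{K-1},$$
with equality only where $\varphi_g=\varphi_{g_*}$. By (1),
$$J^K(g)+(K-1)J_*\le K\int\Psi\,dg. \tag{3}$$
This rearranges to the first claim of (c). By continuity and (2), the supremum of $\Psi$ outside $U$ is less than $J_*$, which gives the second.

**Uniqueness.** Suppose that there is one block and that $g$ is also optimal. Then (3) is an equality. By uniqueness of Laplace transforms, $k_\lambda(z)$ has the same law under $g$ and $g_*$ for $\pi$-almost every $z$. The signed measure $\sigma=g-g_*$ has compact support, and for every $\beta>0$,
$$\int k_\lambda(z)^\beta\,\sigma(d\lambda)=0 \tag{4}$$
on a set of positive Lebesgue measure. The left side is real analytic in $z$, so (4) holds everywhere.

For a multi-index $\alpha$, let $\sigma_\alpha(ds)=\int_\mu\mu^\alpha\sigma(d\mu,ds)$. Suppose inductively that $\sigma_\gamma=0$ for $|\gamma|<|\alpha|$. For large $\beta$,
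$$\int z^\alpha k_\lambda(z)^\beta dz=s^{d(1-\beta)}\int(\mu+sx)^\alpha\kappa(x)^\beta dx .$$
This is a positive constant times $s^{d(1-\beta)}\mu^\alpha$, plus terms of lower degree in $\mu$. Integrating against $\sigma$ and using (4) gives $\int s^{d(1-\beta)}\sigma_\alpha(ds)=0$ for all large $\beta$. This is a Laplace transform in $\log s$ of a compactly supported measure, so $\sigma_\alpha=0$. Thus all $\sigma_\alpha$ vanish, and $\sigma=0$ by the Stone–Weierstrass theorem. ∎

### A.3 Finiteness and dimension of the support

We use two standard results.

- The zero set of a nonzero real analytic function on a connected open subset of $\mathbb R^r$ has Hausdorff dimension at most $r-1$ [18]. It is discrete if $r=1$.
- A compact connected smooth hypersurface without boundary in $\mathbb R^n$ is the boundary of a bounded open set. This is the Jordan–Brouwer theorem [19].

**Step 1: $\Psi$ is analytic.** Fix $\lambda_0\in\Lambda$. We claim that on a complex neighborhood of $\lambda_0$, the ratio $k_\lambda(z)/k_{\lambda_0}(z)$ is holomorphic and within $1/2$ of $1$, uniformly over $z$ in the support of $\pi$.

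For Gaussian noise this follows from bounded support. For a Student block, $k_\lambda\propto s^\nu Q^{-(\nu+d)/2}$ with $Q=s^2+\sum_i(z_i-\mu_i)^2$. Let $Q_0\ge s_0^2$ be the value of $Q$ at $\lambda_0$. If $|\lambda-\lambda_0|\le\varepsilon s_0$, then for every real $z$,
$$|Q-Q_0|\le2|\lambda-\lambda_0|\sqrt{Q_0}+|\lambda-\lambda_0|^2\le(2\varepsilon+\varepsilon^2)Q_0 .$$
Taking $\varepsilon$ small and multiplying over blocks proves the claim.

With $\rho=k_{\lambda_0}(Z)/(k_{\lambda_0}(Z)+S)\in(0,1)$, we have
$$\Psi(\lambda)-\Psi(\lambda_0)=\mathbb E\log\Big(1+\rho\Big(\frac{k_\lambda(Z)}{k_{\lambda_0}(Z)}-1\Big)\Big).$$
The integrand is holomorphic and bounded by $\log2$. So $\Psi$ is real analytic and may be differentiated under the expectation.

**Step 2: a strict differential inequality.** For one block, define
$$L=\Delta_\mu+\partial_s^2+\frac{1-\nu}{s}\,\partial_s\quad\text{(Student)},\qquad L=\Delta_\mu-\frac1s\,\partial_s\quad\text{(Gaussian)}.$$
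Direct differentiation gives $Lk_\lambda(z)=0$. For several blocks, let $L$ be the sum of these operators, so that again $Lk_\lambda(z)=0$.

The second-order part of $L$ is $\sum_i a_i\partial_i^2$, where $a_i\in\{0,1\}$ and $a_i=1$ for every location coordinate. There is no zeroth-order term. Therefore
$$L\Psi(\lambda)=-\mathbb E\,\frac{\sum_i a_i\,(\partial_ik_\lambda(Z))^2}{(k_\lambda(Z)+S)^2}<0. \tag{5}$$
The inequality is strict because each location derivative vanishes only on a hyperplane.

**Step 3: local structure of $M$.** Let $a\in M$. Then $\nabla\Psi(a)=0$, so (5) gives $\partial_i^2\Psi(a)<0$ for some $i$. By the analytic implicit function theorem, $a$ has a neighborhood $U_a$ in which $\{\partial_i\Psi=0\}$ is the graph $\Sigma_a$ of an analytic function over a ball in $\mathbb R^{n-1}$. Every point of $M$ is critical, so $M\cap U_a\subset\Sigma_a$. Exactly one of the following holds.

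(i) $\Psi=J_*$ throughout $\Sigma_a$, and so $M\cap U_a=\Sigma_a$.

(ii) $M\cap U_a$ is the zero set in $\Sigma_a$ of the nonzero analytic function $J_*-\Psi$.

Let $M_0$ be the set of points of $M$ near which $M$ is a smooth hypersurface. In case (i), $M\cap U_a\subset M_0$. In case (ii), $M\cap U_a$ has empty interior in $\Sigma_a$, so it misses $M_0$. Hence $M_0$ is both open and closed in the compact set $M$. It is therefore a compact hypersurface without boundary, or empty.

**Step 4: $M_0$ is empty.** Otherwise, one of its components bounds a bounded open set $V$. Since $\Lambda$ is convex, $\bar V\subset\Lambda$. On $\partial V$ the function $\Psi$ equals its global maximum, so its minimum over $\bar V$ is attained at some point of $V$. At that point the gradient is zero and the Hessian is positive semidefinite. This gives $L\Psi\ge0$, contradicting (5).

Case (ii) thus holds at every point of $M$. Finitely many sets $U_a$ cover $M$, so $M$ has dimension at most $n-2$. If $n=2$, then $M$ is discrete and compact, hence finite. ∎

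### A.4 Sharpness of the dimension bound

Let $g^\circ$ be uniform on $\{|\mu|=1,\ s=s_0\}$, and let $\pi=p_{g^\circ}$. This target satisfies the standing assumptions. For small $s_0$ it concentrates near the unit sphere, so it is not radially nonincreasing. The radially nonincreasing densities form a closed subset of $L^1$. By Pinsker's inequality, there is $\delta>0$ such that each of them has $D_{\rm KL}(\pi\|p)\ge\delta$.

On the support of $g^\circ$ we have $|\log k_\lambda(z)|\le C+C\log(1+|z|)$. The law of large numbers and dominated convergence give $J^K(g^\circ)\to\mathbb E\log\pi(Z)$. Hence $D_{\rm KL}(\pi\|p_{g_*})\le G_K<\delta$ for large $K$.

A mixture of components with $\mu=0$ is radially nonincreasing. So the support of $g_*$ contains a point with $\mu\ne0$. By uniqueness, $g_*$ is rotation invariant, and its support contains the sphere through that point. ∎

### A.5 Absence of atoms for Gaussian noise

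Suppose that a maximizer has an atom $a$ of mass $w>0$. Then $\Psi$ is maximal at $a$. Choose a block, of dimension $d$, whose coordinates $Z'$ have infinite fourth moment. We vary only that block's precision $\tau=s^{-2}$, and write $\Psi(\tau)$ for the resulting function.

Let $\mu$ and $\tau$ be the block's values at $a$, and put
$$\ell=\log k_a(Z),\qquad X=\frac d{2\tau}-\frac{|Z'-\mu|^2}2 .$$
Then $\mathbb E|X|<\infty$ and $\mathbb EX^2=\infty$. Replacing $\tau$ by $\tau\pm\delta$ changes $\ell$ to $\ell\pm\delta X+O(\delta^2)$, where the remainder is deterministic. The function $h(x)=\log(e^x+S)$ is convex and 1-Lipschitz, so
$$0\ge\frac{\Psi(\tau+\delta)+\Psi(\tau-\delta)-2\Psi(\tau)}{\delta^2}\ge\mathbb E\,\frac{h(\ell+\delta X)+h(\ell-\delta X)-2h(\ell)}{\delta^2}-C .$$
The last integrand is nonnegative. Letting $\delta\to0$, Fatou's lemma gives $\mathbb E[h''(\ell)X^2]\le C$.

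With probability $w^{K-1}$, independently of $Z$, all of $\lambda_2,\dots,\lambda_K$ equal $a$. On that event $h''(\ell)=(K-1)/K^2>0$. Hence $\mathbb E[h''(\ell)X^2]=\infty$, a contradiction. ∎

### A.6 Training error and number of atoms for Cauchy noise

Write $k_\lambda(z)=\kappa_0s/(s^2+(z-\mu)^2)$ with $\kappa_0=\kappa(0)$. Let $B=\sup\pi\ge1/2$. Constants may depend on $\pi$ and change between lines.

**Upper bound on $G_K$.** Take $\mu\sim\pi$ and $s=K^{-1/2}$, and let $p$ be the resulting proposal density. Symmetric second differences of $\pi$ at spacing $u$ are at most $C\min(u^2,1)$, and the noise density at $u$ is at most $\kappa_0s/u^2$. Therefore $|p-\pi|\le Cs$.

For $z,\mu\in[-1,1]$ we have $\kappa_0s/5\le k_\lambda(z)\le\kappa_0/s$. So $\pi\le p+Cs\le Cp$ on this interval, and
$$D_{\rm KL}(\pi\|p)\le\int_{-1}^1\frac\pi p\,|\pi-p|\le Cs .$$

Fix $z\in[-1,1]$. Put $X=\bar k(z)/p(z)$ and $y=Ksp(z)/\kappa_0\ge1/5$. The bounds on $k_\lambda$ and Chernoff's inequality give
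$$\mathbb EX=1,\qquad\operatorname{Var}X\le1/y,\qquad X\ge1/(5y),\qquad\mathbb P(X<1/2)\le e^{-y/8}.$$
The expression $(1-x)+(1-x)^2$ is at least $-\log x$ for $x\ge1/2$, and is positive for $x<1/2$. Hence
$$\mathbb E[-\log X]\le1/y+e^{-y/8}\log(5y)\le C/y .$$
Averaging over $z\sim\pi$ and using $\pi\le Cp$ gives $G_K\le Cs+C/(Ks)\le CK^{-1/2}$.

**Leakage.** From now on let $g=g_*$, $p=p_{g_*}$ and $G=G_K$. A Cauchy component puts mass at least $2\kappa_0\arctan s\ge\min(s,1)/2$ outside $[-1,1]$. Therefore
$$G\ge D_{\rm KL}(\pi\|p)\ge-\log p([-1,1])\ge\frac12\int\min(s,1)\,dg>0. \tag{6}$$

**Lower bound on $m_K$.** Let $h=1/(16Bm_K)<1$. If $g(s>h)\ge1/4$, then (6) gives $G\ge h/8$.

Otherwise, let $E$ be the union of the intervals $[\mu-h,\mu+h]$ over atoms with $s\le h$. Each such component gives $E$ mass at least $1/2$. So $p(E)\ge3/8$, while $\pi(E)\le2hm_KB=1/8$. Pinsker's inequality gives $G\ge1/8\ge h/8$.

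In both cases $m_K\ge1/(128BG)\ge c\sqrt K$.

**Lower bound on $G_K$.** We may assume that $G$ is below a small constant depending on $B$. Now put $h=8G<1$. By (6), $g(s>h)\le1/4$.

Partition $\mathbb R$ into intervals $I_j$ of length $h$, and define
$$\pi_j=\pi(I_j)\le Bh,\qquad p_j=p(I_j),\qquad q_j=g(\mu\in I_j,\ s\le h),\qquad v_j=\operatorname{Var}_{\lambda\sim g}k_\lambda(I_j).$$
A component counted by $q_j$ gives $I_j$ mass at least $1/4$. Thus $q_j\le4p_j$ and $v_j\ge q_j/16-p_j^2$.

Call $j$ *good* if $p_j\le2Bh$. Every other interval has $p_j>2\pi_j$, so by Pinsker's inequality their total $p$-mass is at most $\sqrt{2G}$. For small $G$ it follows that
$$\sum_{\rm good}v_j\ge\frac1{16}\Big(\frac34-4\sqrt{2G}\Big)-2Bh\ge\frac1{64}. \tag{7}$$

For good $j$, let $X_j=\bar k(I_j)$ and $Y_j=X_j-\pi_j$. The variable $X_j$ averages $K$ independent terms in $[0,1]$, so its third central moment is at most $\operatorname{Var}(X_j)/K$. Also $|\mathbb EY_j|\le2Bh$. Expanding $\mathbb EY_j^3$ about the mean gives
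$$\mathbb E\big[Y_j^2(X_j+\pi_j)\big]=\mathbb EY_j^3+2\pi_j\mathbb EY_j^2\le(1/K+8Bh)\,\mathbb EY_j^2 .$$
By Cauchy–Schwarz and $\mathbb EY_j^2\ge v_j/K$,
$$\mathbb E\,\frac{Y_j^2}{X_j+\pi_j}\ge\frac{v_j}{1+8BKh}.$$

Finally, KL divergence dominates squared Hellinger distance on the partition. Using (7),
$$G\ge\sum_{\rm good}\mathbb E\big(\sqrt{X_j}-\sqrt{\pi_j}\big)^2\ge\frac12\sum_{\rm good}\mathbb E\,\frac{Y_j^2}{X_j+\pi_j}\ge\frac1{128\,(1+64BKG)} .$$
This implies $G\ge cK^{-1/2}$. ∎
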